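# Multiparameter Search in Submodular Polyhedra with Doubly Logarithmic Dependence on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search in a submodular polyhedron maximizes one parameter subject to a set function remaining nonnegative. This paper considers a linear objective in $k$ nonnegative parameters, each of which multiplies its own oracle-given submodular function. For integer data bounded by $U$ on $n$ elements, the problem is solved exactly and deterministically with a number of function evaluations and arithmetic operations polynomial in $n$, $k$ and $\log\log U$. Cutting plane methods give a bound linear in $\log U$, and parametric search gives a bound exponential in $k$. The algorithm uses the recent algorithms for explicit linear programs and for max-norm fixed points as subroutines. Its bound is not strongly polynomial.

## 1 Introduction

Let $V$ be a set of $n\ge 2$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. When $f(\emptyset)=0$, its *submodular polyhedron* is
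$$\mathbf P(f)=\{x\in\mathbf R^V\mid x(X)\le f(X)\ (\forall X\subseteq V)\},$$
where $x(X)=\sum_{p\in X}x(p)$.

Nagano [17] showed that $\max\{t\mid x_0+ta\in\mathbf P(f)\}$ can be computed in strongly polynomial time. His algorithm runs Iwata's fully combinatorial minimization algorithm [12] inside Megiddo's parametric search [16]. Goemans, Gupta and Jaillet [8] later proved that the Newton method needs $\mathrm O(n^2)$ iterations, and Gupta and Zhu [10] gave a fast weakly polynomial algorithm.

The line search constraint says that $(f-x_0)+t(-a)$ is nonnegative. We allow arbitrarily many parameters, and let each direction be a submodular function.

> Problem **Multiparameter Search in Submodular Polyhedra (MSSP)**
>
> Instance: Submodular functions $f_0,\dots,f_k$ on $2^V$ with $f_i(\emptyset)=0$, and a vector $c\in\mathbf R^k$.
>
> Task: Maximize $c\cdot t$ subject to $t\ge\mathbf 0$ and $\mathbf 0\in\mathbf P(f_0+t_1f_1+\dots+t_kf_k)$, or report infeasibility or unboundedness.

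An explicit inequality on $t$ can be represented by a new element of $V$ whose weight is the slack of that inequality. So the case of modular $f_1,\dots,f_k$ already contains linear programming. It also contains Hartvigsen's constrained submodular optimization problem [11] with any number of side constraints. With nonmodular directions, the polyhedron changes shape as well as position. An example is the inverse problem of weighting given submodular functions so that prescribed sets minimize the weighted sum.

We reduce Problem MSSP to a zero-sum game.

> Problem **Submodular Min-Max (SMM)**
>
> Instance: Submodular functions $f_1,\dots,f_k$ on $2^V$, with $f_i(\emptyset)$ arbitrary.
>
> Task: Find optimal mixed strategies in the game where one player picks $X\subseteq V$, the other picks $i$, and the first pays $f_i(X)$.

Suppose that the data are integers of absolute value at most $U\ge4$. Two approaches to these problems are known.

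- Multidimensional parametric search, due to Cohen and Megiddo [1] and Norton, Plotkin and Tardos [20], is strongly polynomial for fixed $k$. Its exponent grows with $k$.
- The ellipsoid method [9] and its successors allow variable $k$. Their iteration bounds are linear in $\log U$.

The results of Frank and Tardos [6] and of Dadush, Végh and Zambelli [2] do not remove this dependence. Their bounds involve the size or conditioning of the constraint matrix, which here consists of the $k2^n$ values $f_i(X)$. The strongly polynomial algorithm for linear programming [21, 13] requires an explicit matrix.

We solve both problems exactly with $\mathrm{poly}(n,k,\log\log U)$ operations (Theorems 4.4 and 4.5). In particular, the number of operations is polynomial in $n$ and $k$ even when the values have $2^{n+k}$ digits.

For real values bounded by $U$, we find a strategy of the first player that is within $\varepsilon U$ of optimal with $\mathrm{poly}(n,k,\log\log(1/\varepsilon))$ operations (Theorem 4.3). This is a nonsmooth convex minimization problem. For general convex functions, $\Omega(\log(1/\varepsilon))$ subgradient evaluations are necessary [18].

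The idea of accelerating a rescaling step by a search in the maximum norm comes from [21], where a scale is attached to each variable of an explicit linear program. We attach a scale to each ordered pair of elements. At given scales, we solve the problem with an error that is a small fraction of the *nonlinearity* of each $f_i$. The main observation is that if there are approximate solutions reaching every scale, then adding them cancels their errors. The reason is that the gap in Jensen's inequality is itself comparable to the nonlinearity.

Section 2 collects the tools. Section 3 solves the problem at given scales. Section 4 searches for the scales and derives the theorems.

## 2 Preliminaries

An *operation* is a function evaluation, an addition, a subtraction, a multiplication, a division or a comparison. We assume that a bound $U$ on all $|f_i(X)|$ is given. One is easily computed, since each marginal value of $p$ lies between $f(V)-f(V\setminus\{p\})$ and $f(\{p\})-f(\emptyset)$.

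### Subroutines

We rely on the following two results, both from preprints of 2026.

**Theorem 2.1** (OpenAI [21]; see also [13, Theorem 1]). *An explicit linear program with real data can be solved deterministically with a number of operations polynomial in the numbers of variables and constraints. For rational data, all intermediate numbers have polynomial bit length.*

A map $G$ is *nonexpansive* if $\|G(s)-G(s')\|_\infty\le\|s-s'\|_\infty$ for all $s,s'$.

**Theorem 2.2** ([21]; see [5], and [15, Lemma 4] for this form). *Let $G:[-1,1]^m\to[-1,1]^m$ be nonexpansive, and suppose an oracle evaluates it at dyadic points to any requested precision. A deterministic algorithm finds a dyadic point $s$ with $\|G(s)-s\|_\infty\le2^{-j}$ in bit time polynomial in $m$ and $j$, including the lengths of all queries and answers.*

A quasipolynomial version of Theorem 2.2 was obtained earlier by Soleymani and Farina [22].

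A *ring family* is a family of sets closed under union and intersection. Let $g$ be submodular on a ring family $\mathcal D\supseteq\{\emptyset,V\}$, with $g(\emptyset)=0$. Suppose that $\mathcal D$ is given as the family of sets with no outgoing arc in a digraph. Euclidean projection onto the base polyhedron
$$\mathbf B(g)=\{x\in\mathbf R^V\mid x(X)\le g(X)\ (\forall X\in\mathcal D),\ x(V)=g(V)\}$$
takes strongly polynomial time, by Fujishige's decomposition algorithm [7] and submodular function minimization [12].

### The Lovász extension

We add a coordinate $0$ and work in the cone
$$K=\{y\in\mathbf R^{V\cup\{0\}}\mid 0\le y(p)\le y(0)\ (\forall p\in V)\}.$$
Let $\xi_X\in K$ be the characteristic vector of $X\cup\{0\}$. Each $y\in K$ has a unique *chain decomposition* $y=\sum_X\lambda_X\xi_X$, in which the coefficients are positive and the sets form a chain. The Lovász extension of $f$ is $\hat f(y)=\sum_X\lambda_Xf(X)$.

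A linear order on $V$ determines a *greedy vector* $z\in\mathbf R^{V\cup\{0\}}$ by the equations $z\cdot\xi_X=f(X)$ for all initial segments $X$, including $\emptyset$ and $V$. If $f$ is submodular, then $z\cdot y\le\hat f(y)$ on $K$ [4, 14]. Equality holds when the order sorts $y$ nonincreasingly, and we then call $z$ *greedy for $y$*. Thus $\hat f$ is positively homogeneous and subadditive.

For $y\in K\setminus\{\mathbf 0\}$, put
$$F(y)=\max_{1\le i\le k}\frac{\hat f_i(y)}{y(0)},\qquad v^*=\min_yF(y).$$
By subadditivity, a mixed strategy of the first player can be replaced by the chain decomposition of its mean. Hence $v^*$ is the value of the game, and a minimizer of $F$ gives an optimal strategy of the first player.

### Scales and nonlinearity

Let $E=\{0\}\cup\{(p,q)\in V\times V\mid p\ne q\}$ and $m=|E|$. Define
$$\alpha_0(y)=y(0),\qquad \alpha_{(p,q)}(y)=y(p)-y(q),\qquad h_e(y)=\max\{\alpha_e(y),0\}.$$
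Put $\delta(X)=\{0\}\cup\{(p,q)\mid p\in X,\ q\notin X\}$. The chain decomposition of $y$ satisfies
$$h_e(y)=\sum_{X:\,e\in\delta(X)}\lambda_X. \tag{1}$$

Part (a) of the next lemma is the approximation of a submodular function by a directed cut function due to Devanur, Dughmi, Schwartz, Sharma and Singh [3]. The numbers $\kappa_{(p,q)}$ are exchange capacities.

**Lemma 2.3** *Let $z$ be a greedy vector of a submodular function $f$ with $|f|\le U$. Put $g(X)=f(X)-z\cdot\xi_X$ and $\kappa_e=\min\{g(X)\mid e\in\delta(X)\}$. Then*

(a) $g(X)\le\sum_{e\in\delta(X)}\kappa_e$ *for all* $X\subseteq V$,

(b) $\hat f(y)-z\cdot y\ge\kappa_eh_e(y)$ *for all* $y\in K$ *and* $e\in E$,

(c) $0\le\kappa_e\le4U$ *for all* $e\in E$.

**Proof** The function $g$ is submodular and nonnegative, and it vanishes at $\emptyset$ and $V$. Hence both $g(X\cup Y)$ and $g(X\cap Y)$ are at most $g(X)+g(Y)$. Let $X_{pq}$ attain $\kappa_{(p,q)}$. Every $X\ne\emptyset,V$ equals $\bigcup_{p\in X}\bigcap_{q\notin X}X_{pq}$, which proves (a).

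Part (b) follows from (1) and $\hat f(y)-z\cdot y=\sum_X\lambda_Xg(X)$.

For (c), we have $\kappa_0=0$ and $\kappa_{(p,q)}\le f(\{p\})-f(\emptyset)-z(p)$, where $z(p)$ is a difference of two values of $f$. □

A *scale vector* is a positive vector $r\in\mathbf R^E$. Put $\rho_r(X)=\min_{e\in\delta(X)}r_e$. We define the *nonlinearity* of $f$ at $r$ by
$$\nu_f(r)=\min_{z\text{ greedy}}\ \max_{X\subseteq V}\ \rho_r(X)\,\bigl(f(X)-z\cdot\xi_X\bigr).$$
It is nondecreasing and positively homogeneous in $r$. By Lemma 2.3(a), the capacities of *every* greedy vector satisfy
$$\nu_f(r)\le\sum_{e\in E}\kappa_er_e. \tag{2}$$

Now take points $y^e\in K$ for $e$ in a subset $E'\subseteq E$. Let $y$ be their sum, and let $z$ be greedy for $y$. Lemma 2.3(b) gives
$$\sum_{e\in E'}\hat f(y^e)-\hat f(y)=\sum_{e\in E'}\bigl(\hat f(y^e)-z\cdot y^e\bigr)\ge\sum_{e\in E'}\kappa_eh_e(y^e). \tag{3}$$
The cancellation of errors will come from comparing (2) with (3).

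## 3 Probing a scale vector

Throughout this section $r$ is fixed. We write $\rho=\rho_r$ and $\nu_i=\nu_{f_i}$. The goal is the following lemma.

**Lemma 3.1** *There is a procedure $\mathsf{PROBE}(r,e)$, for $e\in E$, that uses $\mathrm{poly}(n,k)$ operations and returns $v(r,e)\in\mathbf R\cup\{+\infty\}$ with the following properties.*

(a) *If $y\in K$ satisfies $h_j(y)\le r_j$ for all $j\in E$ and $h_e(y)\ge r_e/8$, then $v(r,e)\le F(y)$.*

(b) *If $v(r,e)$ is finite, the procedure also returns a point $y\in K$, called a witness, such that $h_e(y)\ge r_e/8$ and*
$$\hat f_i(y)\le v(r,e)\,y(0)+\frac{\nu_i(r)}{64m}\qquad(i=1,\dots,k).$$

The linear part of $\hat f_i$ can be arbitrarily larger than $\nu_i(r)$. We therefore treat it exactly by linear programming and approximate only the remainder.

### Removing the linear part

**Lemma 3.2** *For a submodular function $f$, polynomially many operations in $n$ suffice to compute a greedy vector $z$ and a number $M$ such that*
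$$\rho(X)\bigl(f(X)-z\cdot\xi_X\bigr)\le M\le m\,\nu_f(r)\qquad(\forall X\subseteq V).$$

**Proof** For each $e$, find a set $X_e$ that maximizes $\rho(X)$ subject to $e\in\delta(X)$. For $e=0$, take $\emptyset$. For $e=(p,q)$, it suffices to try, for each entry $\theta$ of $r$, the set reachable from $p$ by arcs of scale less than $\theta$. Indeed, suppose $X$ is optimal and $\rho(X)=\theta$. Then that reachable set lies in $X$ and has $\rho$-value at least $\theta$.

Put $y^e=\rho(X_e)\xi_{X_e}$ and $y=\sum_ey^e$. Let $z$ be greedy for $y$, define $g$ as in Lemma 2.3, and put $M=\sum_e\rho(X_e)g(X_e)$. Lemma 2.3(a) gives
$$\rho(X)g(X)\le\sum_{e\in\delta(X)}\rho(X)\kappa_e\le M.$$
For any greedy vector $z'$, we also have
$$M=\sum_e\hat f(y^e)-\hat f(y)\le\sum_e\bigl(\hat f(y^e)-z'\cdot y^e\bigr).$$
If $z'$ attains $\nu_f(r)$, each term of the last sum is at most $\nu_f(r)$. □

Let $z_i$ and $M_i$ be obtained in this way from $f_i$, and put $g_i(X)=f_i(X)-z_i\cdot\xi_X$.

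### Splitting a point into levels

The index $\ell$ will range over those elements of $E$ with $r_\ell\le r_0$. Define
$$\mathcal D_\ell=\{X\mid\rho(X)\ge r_\ell\},$$
$$Q_\ell=\{u\in K\mid u(0)\le1,\ u(p)\le u(q)\text{ whenever }r_{(p,q)}<r_\ell\}.$$
The family $\mathcal D_\ell$ consists of the sets with no outgoing arc of scale less than $r_\ell$. So it is a ring family containing $\emptyset$ and $V$. A point $u\in K$ with $u(0)\le1$ belongs to $Q_\ell$ exactly when its chain lies in $\mathcal D_\ell$.

On $\mathcal D_\ell$, put $g_{i\ell}=r_\ell g_i/M_i$. If $M_i=0$, then $g_i=0$ and we put $g_{i\ell}=0$. By Lemma 3.2, $g_{i\ell}$ takes values in $[0,1]$.

For $u=(u_\ell)\in Q=\prod_\ell Q_\ell$, define $y_u=\sum_\ell r_\ell u_\ell$ and
$$\Phi_i(u)=\sum_\ell r_\ell\hat f_i(u_\ell)=z_i\cdot y_u+M_i\sum_\ell\hat g_{i\ell}(u_\ell). \tag{4}$$
Subadditivity gives $\hat f_i(y_u)\le\Phi_i(u)$.

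**Lemma 3.3** *If $y\in K$ satisfies $h_j(y)\le r_j$ for all $j\in E$, then some $u\in Q$ has $y_u=y$ and $\Phi_i(u)=\hat f_i(y)$ for all $i$.*

**Proof** Assign each set $X$ in the chain of $y$ to an index $\ell\in\delta(X)$ with $r_\ell=\rho(X)$. Let $r_\ell u_\ell$ be the sum of $\lambda_X\xi_X$ over the sets assigned to $\ell$. These sets lie in $\mathcal D_\ell$, and (1) gives $u_\ell(0)\le h_\ell(y)/r_\ell\le1$. All the sets belong to one chain, so the values of the Lovász extension add up. □

For $x\in\mathbf R^V$, write $\langle x,u\rangle=\sum_{p\in V}x(p)u(p)$.

**Lemma 3.4** *Let $u\in Q_\ell$. Every $x\in\mathbf B(g_{i\ell})$ satisfies $\langle x,u\rangle\le\hat g_{i\ell}(u)$. Equality holds for some such $x$ with entries in $[-1,1]$.*

**Proof** The inequality follows from the chain decomposition of $u$. Extend that chain to a maximal chain $\emptyset=C_0\subset\dots\subset C_s=V$ of $\mathcal D_\ell$. Define $x$ by placing $g_{i\ell}(C_j)-g_{i\ell}(C_{j-1})$ on one element of each block $C_j\setminus C_{j-1}$, and zero elsewhere. This vector attains equality and has entries in $[-1,1]$.

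By maximality of the chain, each $X\in\mathcal D_\ell$ is a union of blocks. If $X$ contains the $j$th block, submodularity bounds the weight of that block by $g_{i\ell}(X\cap C_j)-g_{i\ell}(X\cap C_{j-1})$. Summing gives $x(X)\le g_{i\ell}(X)$. □

### The procedure

We choose linear minorants of the functions $\hat g_{i\ell}$ by dual averaging [19]. Put $N=192nm^3$.

> **Procedure** $\mathsf{PROBE}(r,e)$
>
> Step 0: If no $u\in Q$ has $\alpha_e(y_u)\ge r_e/8$, return $+\infty$. Otherwise set $w_\ell:=\mathbf 0\in\mathbf R^V$ for all $\ell$, and perform Steps 1–3 for $t=1,\dots,N^2$.
>
> Step 1: For all $i$ and $\ell$, let $x^t_{i\ell}$ be the Euclidean projection of $w_\ell$ onto $\mathbf B(g_{i\ell})$.
>
> Step 2: Find $(u^t,v^t)$ minimizing $v$ subject to $u\in Q$, $\alpha_e(y_u)\ge r_e/8$ and
> $$z_i\cdot y_u+M_i\sum_\ell\langle x^t_{i\ell},u_\ell\rangle\le v\,y_u(0)\qquad(i=1,\dots,k).$$
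>
> Step 3: Round the entries of $u^t_\ell$ on $V$ down to multiples of $N^{-2}$, obtaining $\tilde u^t_\ell$. Set $w_\ell:=w_\ell+\tilde u^t_\ell/N$.
>
> Step 4: Let $\bar u$ be the average of the $u^t$. Return $v(r,e):=\max_tv^t$ and the witness $y_{\bar u}$.

**Proof of Lemma 3.1** In Step 2, $u$ ranges over a nonempty polytope on which $y_u(0)\ge r_e/8$. So the minimum exists. The problem becomes a linear program in the variables $u/y_u(0)$, $1/y_u(0)$ and $v$, and Theorem 2.1 applies. Each rounding in Step 3 is a binary search with $\mathrm O(\log N)$ steps. Hence the number of operations is polynomial in $n$ and $k$.

For (a), take the point $u$ of Lemma 3.3. By Lemma 3.4, the pair $(u,F(y))$ is feasible in every execution of Step 2. Thus $v^t\le F(y)$ for all $t$.

For (b), the inequality $\alpha_e(y_{\bar u})\ge r_e/8$ holds by linearity. Fix $i$ and $\ell$, omit them from the notation, and put
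$$H(w)=\max_{x\in\mathbf B(g)}\Bigl(\langle x,w\rangle-\tfrac12\|x\|_2^2\Bigr).$$
Since $\mathbf 0\in\mathbf B(g)$, we have $H(\mathbf 0)=0$. The gradient of $H$ is the projection onto $\mathbf B(g)$, which is 1-Lipschitz. Therefore Step 3 increases $H(w)$ by at most $\langle x^t,\tilde u^t\rangle/N+n/(2N^2)$.

Let $x$ be the vector of Lemma 3.4 for $\bar u$, so that $\|x\|_2^2\le n$. The final value of $H(w)$ is at least $\langle x,w\rangle-n/2$. Summing the increases and dividing by $N$ gives
$$\frac1{N^2}\sum_t\langle x,\tilde u^t\rangle\le\frac1{N^2}\sum_t\langle x^t,\tilde u^t\rangle+\frac nN.$$
Rounding moves $u^t$ by at most $\sqrt n/N^2$. Moreover $\|x^t\|_2\le\|w\|_2\le N\sqrt n$ in iteration $t$. So replacing $\tilde u^t$ by $u^t$ changes each side by at most $n/N$. Restoring the indices, we obtain
$$\hat g_{i\ell}(\bar u_\ell)\le\frac1{N^2}\sum_t\langle x^t_{i\ell},u^t_\ell\rangle+\frac{3n}N.$$
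Substitute this into (4) and average the constraints of Step 2. With $M_i\le m\nu_i(r)$, we get
$$\hat f_i(y_{\bar u})\le v(r,e)\,y_{\bar u}(0)+\frac{3nmM_i}N\le v(r,e)\,y_{\bar u}(0)+\frac{\nu_i(r)}{64m}.\qquad\square$$

An iteration depends on the earlier ones only through the vectors $w_\ell$, whose entries have $\mathrm O(\log N)$ bits. So for rational data, all numbers in $\mathsf{PROBE}$ have bit length polynomial in $n$, $k$ and the lengths of $r$ and of the function values.

## 4 A doubly logarithmic algorithm

### Framework

Let $R\ge2$ be a power of two. We consider scale vectors $2^a=(2^{a_e})_{e\in E}$ with $a\in\{-R,\dots,0\}^E$. Each entry is computed in $\mathrm O(\log R)$ operations by repeated squaring.

Given a target value $\theta$, we want to raise $a_e$ when $v(2^a,e)\le\theta$ and lower it otherwise. Theorem 2.2 finds a point where these tendencies balance, using $\mathrm{poly}(m,\log R)$ probes. If $\theta\ge v^*$, the witnesses then combine into a point whose value exceeds $\theta$ by at most
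$$\eta=8mU2^{-R}.$$
Parametric search removes the need to know $v^*$.

### Search over scales

The outcomes of the probes need not come from any nonexpansive map. The following lemma therefore assumes nothing about them. From now on, $\|\cdot\|$ denotes the maximum norm.

**Lemma 4.1** *Suppose a procedure returns a set $A(b)\subseteq E$ for any $b\in\{-R,\dots,0\}^E$. With $\mathrm{poly}(m,\log R)$ calls and additional time, we can find $a\in\{-R,\dots,0\}^E$ such that every $e\in E$ satisfies both of the following.*

(a) *If $a_e>1-R$, then some queried $b$ has $e\in A(b)$ and $b_e-a_e\ge\|b-a\|-3$.*

(b) *If $a_e<0$, then some queried $b$ has $e\notin A(b)$ and $a_e-b_e\ge\|b-a\|-3$.*

**Proof** Rescale Theorem 2.2 to the cube $[-R,0]^E$ and accuracy $1/2$. We construct the map $G$ while the algorithm runs.

At the $t$th query $s^t$, compute $A^t=A(\lceil s^t\rceil)$. The *proposed value* in coordinate $e$ is $s^t_e+1$ if $e\in A^t$, and $s^t_e-1$ otherwise. Define $G_e(s^t)$ as the point nearest to the proposed value in the interval
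$$[-R,0]\ \cap\ \bigcap_{j<t}\Bigl[G_e(s^j)-\|s^t-s^j\|,\ G_e(s^j)+\|s^t-s^j\|\Bigr]. \tag{5}$$
Inductively, the earlier answers lie in the cube and are nonexpansive. So the intervals in (5) meet pairwise, and hence have a common point. The new answer preserves both properties. It is dyadic and needs no more precision than the queries so far.

Every finite table of this kind extends to a nonexpansive self-map of the cube, namely
$$G_e(s)=\min\Bigl\{0,\ \min_j\bigl(G_e(s^j)+\|s-s^j\|\bigr)\Bigr\}.$$
Thus the algorithm stops within its time bound. Treat its output $s$ as one more query, and extend the resulting table. The algorithm has the same run on this extension, so $\|G(s)-s\|\le1/2$. Put $a=\lceil s\rceil$.

Using all the queries of the run, define the 1-Lipschitz function
$$\psi_e(x)=\max\Bigl\{-R,\ x_e-1,\ \max_{j:\,e\in A^j}\bigl(s^j_e+1-\|x-s^j\|\bigr)\Bigr\}.$$
We claim that $G_e(s^t)\le\psi_e(s^t)$ for all $t$. The proposed value satisfies this bound. So does the left end of (5), by induction and the Lipschitz property. Since $G_e(s^t)$ is at most the larger of these two numbers, the claim follows.

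In particular, $s_e-1/2\le\psi_e(s)$. If $a_e>1-R$, then $s_e-1/2$ exceeds the first two terms defining $\psi_e(s)$. Hence some $j$ with $e\in A^j$ satisfies
$$s^j_e-s_e\ge\|s^j-s\|-3/2.$$
Rounding both points up changes each side by less than 1. By integrality, $b=\lceil s^j\rceil$ satisfies (a).

Symmetrically, $G_e$ is bounded below at the queries by
$$\min\Bigl\{0,\ x_e+1,\ \min_{j:\,e\notin A^j}\bigl(s^j_e-1+\|x-s^j\|\bigr)\Bigr\}.$$
If $a_e<0$, then $s_e+1/2<0$. So some $j$ with $e\notin A^j$ has $s_e-s^j_e\ge\|s^j-s\|-3/2$, which gives (b). □

### Testing a target value

> **Procedure** $\mathsf{TEST}(\theta)$
>
> Step 1: Apply Lemma 4.1 with $A(b)=\{e\mid v(2^b,e)\le\theta\}$, obtaining $a$. Set $E'=\{e\mid a_e>1-R\}$. If $a_0\ne0$, return $\xi_\emptyset$.
>
> Step 2: For each $e\in E'$, choose $b$ as in Lemma 4.1(a). Let $y^e$ be $2^{-\|b-a\|}$ times the witness of $\mathsf{PROBE}(2^b,e)$.
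>
> Step 3: Return $y=\sum_{e\in E'}y^e$.

**Lemma 4.2** *If $\theta\ge v^*$, then $\mathsf{TEST}(\theta)$ returns a point $y$ with $F(y)\le\theta+\eta$.*

**Proof** Put $r=2^a$. We first show that $a_0=0$. Let $y^*$ minimize $F$, with $y^*(0)=1$. Let $e$ attain $\beta=\max_jh_j(y^*)/r_j$.

Suppose $a_e<0$. Take $b$ from Lemma 4.1(b), and put $d=\|b-a\|$ and $y'=2^{-d}y^*/\beta$. Then
$$h_j(y')\le2^{a_j-d}\le2^{b_j}\quad(j\in E),\qquad h_e(y')=2^{a_e-d}\ge2^{b_e}/8.$$
Lemma 3.1(a) gives $v(2^b,e)\le F(y')=v^*\le\theta$, which contradicts $e\notin A(b)$.

So $r_e=1$ and $\beta=h_e(y^*)\le1$. Since $1/r_0\le\beta$, we obtain $a_0=0$. In particular, $0\in E'$.

Next let $e\in E'$, let $b$ be the point chosen in Step 2, and put $d=\|b-a\|$. We have $2^{-d}2^b\le r$ and $b_e-d\ge a_e-3$. Lemma 3.1(b), together with the monotonicity and homogeneity of $\nu_i$, gives
$$h_e(y^e)\ge\frac{r_e}{64},\qquad \hat f_i(y^e)\le\theta\,y^e(0)+\frac{\nu_i(r)}{64m}. \tag{6}$$

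Fix $i$, and let $\kappa_e$ be the capacities of a vector of $f_i$ that is greedy for $y$. Apply (3) and (6), and then (2):
$$\hat f_i(y)-\theta\,y(0)\ \le\ \frac{\nu_i(r)}{64}-\frac1{64}\sum_{e\in E'}\kappa_er_e\ \le\ \frac1{64}\sum_{e\notin E'}\kappa_er_e.$$
For $e\notin E'$ we have $r_e\le2^{1-R}$, and $\kappa_e\le4U$ by Lemma 2.3(c). So the right side is at most $\eta/64$. Finally, (6) with $e=0$ gives $y(0)\ge1/64$. □

### Megiddo's parametric search

Bisection on $\theta$ would take about $R$ steps, which is too many. However, $\mathsf{TEST}$ uses $\theta$ only in comparisons with the numbers $v(2^b,e)$. As in [16, 17], we can simulate it at the unknown optimum.

> **Algorithm** $\mathsf{SMM}$
>
> Step 1: Simulate $\mathsf{TEST}(v^*)$. Whenever it asks whether a finite number $v$ satisfies $v\le v^*$, run $\mathsf{TEST}(v)$ and record the resulting point $y$. Answer "yes" if $F(y)>v+\eta$, and "no" otherwise.
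>
> Step 2: Record the output of the simulation. Return a recorded point with the least value of $F$.

**Theorem 4.3** *Let $f_1,\dots,f_k$ be real-valued submodular functions with $|f_i|\le U$, and let $0<\varepsilon\le1/4$. A point $y\in K\setminus\{\mathbf 0\}$ with $F(y)\le v^*+\varepsilon U$ can be found deterministically with $\mathrm{poly}(n,k,\log\log(1/\varepsilon))$ operations.*

**Proof** Let $R\ge2$ be the least power of two with $8m2^{-R}\le\varepsilon$. Then $\eta\le\varepsilon U$ and $\log R=\mathrm O(\log\log(m/\varepsilon))$.

Every answer "yes" is correct by Lemma 4.2. If an answer "no" is incorrect, then $v\le v^*$, and the point just recorded has $F(y)\le v^*+\eta$. If all answers are correct, the simulation is $\mathsf{TEST}(v^*)$. Its output then satisfies the same bound, by Lemma 4.2.

The simulation makes $\mathrm{poly}(m,\log R)$ probes and calls to $\mathsf{TEST}$. Each of these calls makes $\mathrm{poly}(m,\log R)$ probes. Lemma 3.1 completes the count. □

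### Exact solutions

Now let the data be integers bounded by $U\ge4$. Put
$$\Delta=\bigl((n+k+2)U\bigr)^{n+k+2}.$$
This bounds every determinant of order at most $n+k+2$ whose entries are bounded by $U$. Rounding by continued fractions could take $\Omega(\log U)$ operations, so we recover exact solutions by other means.

**Theorem 4.4** *For integer-valued submodular functions with $|f_i|\le U$, Problem SMM can be solved exactly and deterministically with $\mathrm{poly}(n,k,\log\log U)$ operations on numbers of $\mathrm{poly}(n,k,\log U)$ bits.*

**Proof** For a maximal chain $\mathcal C$ of subsets of $V$, let $v(\mathcal C)$ be the value of the game in which the first player is restricted to $\mathcal C$. By Cramer's rule, $v(\mathcal C)$ has denominator at most $\Delta$. Moreover $v^*=\min_{\mathcal C}v(\mathcal C)$.

Apply Theorem 4.3 with $\varepsilon=1/(2U\Delta^2)$, and extend the chain of the output to a maximal chain $\mathcal C$. Then $v^*\le v(\mathcal C)<v^*+\Delta^{-2}$, so $v(\mathcal C)=v^*$. Solving this explicit game by Theorem 2.1 gives $v^*$ and an optimal strategy of the first player. Here $R=\mathrm O(\log\Delta)$, which gives the operation count. The remark at the end of Section 3 bounds the bit lengths.

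For the second player, consider the polyhedron
$$\Bigl\{(v,\mu)\ \Bigm|\ \mu\ge\mathbf 0,\ \sum_i\mu_i=1,\ v\le\sum_i\mu_if_i(X)\ (\forall X\subseteq V)\Bigr\}.$$
Let $(v^*,\mu^*)$ be its lexicographically largest vertex, and put $\gamma=1/(4\Delta^2)$. When two vertices differ in a coordinate, they differ there by at least $\Delta^{-2}$. Also $\gamma+\gamma^2+\dots<\Delta^{-2}$. Hence $(v^*,\mu^*)$ maximizes $v+\sum_{i\le j}\gamma^i\mu_i$ for every $j=0,\dots,k$.

This maximum $v_j$ is the value of the game obtained by adding the constant $\gamma^i$ to $f_i$ for each $i\le j$. Multiplying that game by $\gamma^{-k}$ makes it integral, with values bounded by $U'=(U+1)\gamma^{-k}$. Since
$$\log\log U'=\mathrm O(\log(n+k)+\log\log U),$$
the first part of the proof computes all the $v_j$ within the stated bounds. Finally, $\mu^*_j=(v_j-v_{j-1})/\gamma^j$. □

**Theorem 4.5** *If all values $f_i(X)$ and all entries of $c$ are integers of absolute value at most $U$, Problem MSSP can be solved exactly and deterministically with $\mathrm{poly}(n,k,\log\log U)$ operations on numbers of $\mathrm{poly}(n,k,\log U)$ bits.*

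**Proof** Add the constraint $\sum_it_i\le T$, where $T\ge k\Delta$. Every vertex of the original feasible region satisfies it, so feasibility is unaffected. The optimal value of a feasible instance is concave and nondecreasing in $T$. Hence the original problem is bounded exactly when the values for $T=k\Delta$ and $T=2k\Delta$ agree. In that case, either restricted optimum solves the original problem.

Fix one of these two values of $T$, and put
$$C=3UT\Delta,\qquad\omega(t)=\min_X\Bigl(f_0(X)+\sum_it_if_i(X)\Bigr).$$
On the simplex $\{t\ge\mathbf 0\mid\sum_it_i\le T\}$ we have $\omega(t)\le0$, with equality exactly at the feasible points. We maximize $c\cdot t+C\omega(t)$ over this simplex.

At a vertex of the hypograph of $\omega$, Cramer's rule gives $\omega=0$ or $\omega\le-1/\Delta$. A vertex of the second kind has objective value at most $-2UT$, whereas every feasible point has value at least $-UT$. So if the problem is feasible, all optimal vertices have $\omega=0$. Every maximizer is a convex combination of optimal vertices, and is therefore feasible and optimal.

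Define the submodular functions
$$f'_0=Cf_0,\qquad f'_i=Tc_i+C(f_0+Tf_i)\quad(i=1,\dots,k).$$
For a probability vector $(\mu_0,\dots,\mu_k)$ and $t_i=T\mu_i$, we have
$$\min_X\sum_{i=0}^k\mu_if'_i(X)=c\cdot t+C\omega(t).$$
These functions have integer values of $\mathrm O(\log\Delta)$ bits. So Theorem 4.4 finds a maximizer $t$ within the stated bounds. The instance is feasible exactly when the value of the game equals $c\cdot t$. □

Whether the dependence on $\log\log U$ can be removed for variable $k$ is left open.
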